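# Coin Tosses, Memory and Deployments in Reward-free Exploration with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Markov decision process (MDP) with dimension $d$ and horizon $H$ can be explored in $H$ deployments of randomized policies, while deterministic policies need $\Omega(dH)$. The known algorithms with $H$ deployments toss coins at the start of each episode and remember the outcome until its end. We ask how many tosses are needed, and whether they must be remembered. With $k$ tosses per episode and polynomial batch size, we show that the deployment complexity is $\tilde\Theta(H+dH/2^k)$ for policies with memory. For memoryless policies it is $O(H+dH/(k+1))$, which is tight up to logarithms when $d\le H$. In particular, $H$ deployments of Markov policies that randomize at no more than $2d$ step-state pairs suffice for reward-free exploration, with no reachability assumption and any number of states. Memory is therefore unnecessary for deployment efficiency, but it reduces the number of tosses exponentially.

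## 1 Introduction

When every new policy must be approved before use, a learner should collect large batches of episodes from few policies. Huang et al. (2022) formalized this goal as *deployment complexity*. For linear MDPs they proved that $\Theta(dH)$ deployments are necessary and sufficient with deterministic policies, and that $\tilde\Omega(H)$ are necessary with arbitrary ones. They, and later Qiao & Wang (2022), attained $H$ deployments under reachability-type assumptions. The paper *Deployment Efficient Reward-free Exploration with Linear Function Approximation*, cited below as [DERF], removed those assumptions.

The factor $d$ is thus saved by randomization, and all three algorithms randomize in the same way. In [DERF], an episode begins by drawing one of $\Theta(d^2H^3/\epsilon)$ deterministic policies and then follows it to the end. Such a mixture is not a policy as defined in that paper's preliminaries, namely a sequence of maps from states to action distributions, because it carries a hidden label through the episode. A system that serves each request from the current state alone cannot run it. Randomization may also be limited in itself, as in a clinical trial that assigns treatments at random at only a few stages. This suggests the following question:

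*How many coin tosses per episode does deployment-efficient exploration require, and does the policy have to remember them?*

**Our Contribution.** We give upper and lower bounds for both kinds of policy.

**Theorem 1** (Informal version of Theorems 5 and 6). *Consider reward-free exploration of linear MDPs with polynomial batch size, where each deployed policy tosses at most $k$ coins per episode.*

1. *With memory, $1+(H-1)\lceil (2d+1)/2^k\rceil$ deployments suffice and $\tilde\Omega(H+dH/2^k)$ are necessary.*
2. *Without memory, $1+(H-1)\lceil (2d+1)/(k+1)\rceil$ deployments suffice and $\tilde\Omega(H+\min\{d,H\}H/(k+1))$ are necessary.*
3. *For all $d$ and $H$, memoryless policies need $\tilde\Theta(\min\{d,H\})$ tosses to reach $\tilde O(H)$ deployments. With memory, $\lceil\log_2(2d+1)\rceil$ tosses suffice.*

To our knowledge, the best earlier bound for Markov deployments was $O(dH)$, even with unlimited tosses and a reachability assumption. Theorem 1 lowers it to $H$. It also shrinks the mixture of [DERF] to $2d+1$ components, independently of $H$ and $\epsilon$.

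The result has three limits. For $d\gg H$ we determine the memoryless threshold in item 3 but not the whole curve below it. Our batch size is a polynomial of higher degree than that of [DERF]. We do not analyze running time.

Sections 2 and 3 give related work and definitions. Section 4 explains the ideas, Section 5 presents the algorithms, and Section 6 states the formal results. The appendices contain the remaining proofs.

## 2 Related Work

**Deployment Efficiency.** Besides the three papers above, Qiao et al. (2022) and Barnea et al. (2026) explore tabular MDPs in $O(H)$ rounds, using many policies in each round. Cisneros-Velarde et al. (2022) let all parallel agents share one deterministic policy in a linear MDP, so the $\Omega(dH)$ bound applies to them. Our lower bounds use combination locks, as do Huang et al. (2022) and Barnea et al. (2026). The additional ingredient is an arrangement of locks that separates memory from its absence.

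**Randomization in Known MDPs.** Any policy has a Markov counterpart with the same state-action marginals (Derman & Strauch, 1966). Constrained MDPs have optimal policies with at most one randomization per constraint (Ross, 1989). In atomless MDPs, deterministic policies attain every performance vector (Feinberg & Piunovskiy, 2018). We borrow the vertex argument of the second result and the intuition of the third. All three concern a known model. For example, the Markov counterpart of a mixture depends on the probability of each state under each component, whereas our learner never sees most states.

**Technical Comparison with Existing Algorithms.** From [DERF] we take the layer-by-layer scheme, the truncated MDP, the use of fresh data for each estimate, and the idea of truncating an information matrix at a fixed point. There, one fixed point is computed for each component of the mixture. We put the policy inside the fixed-point equation and obtain a single Markov policy. Our smooth truncation has the form of an M-estimator of scatter (Maronna, 1976), and the design argument follows Kiefer & Wolfowitz (1960). We also use soft value iteration (Ziebart et al., 2010) and barycentric spanners (Awerbuch & Kleinberg, 2008). Ruan et al. (2021) used mixtures of softmax rules for design in contextual bandits. Lemma 11 is a Carathéodory theorem for faces, of a kind known in convex geometry (Soltan, 2010; Dobbins, 2015), and we include its proof.

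## 3 Preliminaries

**Episodic Linear MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and no bound depends on their sizes. The horizon is $H\ge2$ and the initial distribution is unknown. We write $\phi_h=\phi_h(s_h,a_h)$ and $P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$.

**Assumption 2** (Linear MDP, as in [DERF]). *There are known features with $\|\phi_h(s,a)\|_2\le1$ and unknown $\mu_h\in\mathbb R^{\mathcal S\times d}$ such that $P_h(\cdot\mid s,a)=\mu_h\phi_h(s,a)$, and $\|\mu_h^\top f\|_2\le\sqrt d$ whenever $\|f\|_\infty\le1$. A reward is valid if $r_h=\phi_h^\top\theta_h\in[0,1]$ with $\|\theta_h\|_2\le\sqrt d$.*

**Deployment-efficient Reward-free Exploration.** Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Definition 3.** *A $(K,N)$-learner adaptively deploys $K$ policies and receives $N$ independent episodes from each. With probability at least $1-\delta$, it then returns an $\epsilon$-optimal policy for every valid reward.*

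**Coin Tosses and Memory.**

**Definition 4.** *At each step, a policy chooses an action by descending a binary tree with independent, possibly biased, coins at its internal nodes and actions at its leaves. In a policy **with memory**, the tree may depend on the whole episode so far, including earlier tosses. In a **memoryless** (Markov) policy, it depends only on $(h,s_h)$. A policy **uses $k$ tosses** if every episode of positive probability contains at most $k$.*

The learner may use unlimited private randomness between deployments. We count only the randomness that varies between episodes of a batch.

The *number of randomizations* of a Markov policy is $\sum_{h,s}(|\operatorname{supp}\pi_h(\cdot\mid s)|-1)$. If it is at most $k$, the policy can be run without memory using $k$ tosses. A mixture of at most $2^k$ deterministic policies can be run with memory using $k$ tosses.

**Notations.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Tildes hide logarithms of $d,H,1/\epsilon,1/\delta$. For $\Sigma\succ0$, $x\in\mathbb R^d$ and $y=\Sigma^{-1/2}x$, define
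$$G_\Sigma(x)=\frac{yy^\top}{1+\|y\|^2},\qquad \psi_\Sigma(x)=\log(1+\|y\|^2).$$
Note that $\|G_\Sigma(x)\|_F=\operatorname{tr}G_\Sigma(x)\le1$.

## 4 Technical Overview

**Removing the Memory.** To explore layer $h$, we seek a matrix $\Sigma$ and a policy that determine each other. The policy should nearly maximize the reward $\psi_\Sigma(\phi_h)$, and $\Sigma$ should be its truncated information matrix. An exact maximizer can jump when $\Sigma$ moves, which is why mixtures arise. The entropy-regularized maximizer is Markov, and its value is smooth in $\Sigma$. We can therefore find an approximate fixed point by gradient descent, using only data from earlier layers.

**Removing Most Tosses.** This policy randomizes everywhere. At rarely visited states we toss its coins once, before deployment, and the errors average out. Only polynomially many states remain, so we can estimate a tabular model on them and work in its occupancy polytope.

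Preserving the information matrix there would take about $d^2$ linear constraints. We need only $2d$. By linearity, $d$ constraints fix the entire state distribution at layer $h$, and $d$ more preserve a spanner of the frequently visited features. A vertex solution then has at most $2d$ randomizations. It splits into $\lceil(2d+1)/(k+1)\rceil$ policies with at most $k$ each.

**Why Memory Helps.** Consider a corridor with one exit at each step. A policy with memory picks one of $2^k$ exits in advance. A memoryless policy must toss a coin at every exit that it sometimes takes and sometimes passes, so it can use only $k+1$ exits. We place a separate lock behind each exit.

## 5 Algorithms

The parameters $\ell,m,\tau,\gamma,\alpha,R,\beta,\xi,\lambda,\eta,n_0$ are fixed in Appendix A. The parameter $\ell$ is logarithmic, and the others are polynomial or inverse polynomial.

**Reducing the Actions.** At each $(h,s)$ we keep a maximal set of actions whose features are $\epsilon/(4H^2\sqrt d)$-separated. By a volume bound, at most $e^{d\ell}$ actions remain. Since $Q_h^*$ is linear with coefficient norm at most $H\sqrt d$, the optimal value drops by at most $\epsilon/4$. All policies in the upper bound use only these actions.

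**Main algorithm: `Sampling` (Algorithm 1).** The algorithm takes integers $k\ge0$ and $b\ge1$. Round $h$ produces a matrix $\Sigma_h$. A pair $(s,a)$ at step $h$ is *known* if $\phi_h(s,a)^\top\Sigma_h^{-1}\phi_h(s,a)\le1$.

> **Algorithm 1** `Sampling`
> 1. Round $0$: deploy any deterministic policy.
> 2. For rounds $h=1,\dots,H-1$:
>    - $(\rho,\Sigma_h)\leftarrow$ `Markov-Design`$(h)$.
>    - $(\pi_1,\dots,\pi_n)\leftarrow$ `Rounding`$(h,\rho,\Sigma_h,k)$.
>    - Divide these policies into $\lceil n/b\rceil$ groups of size at most $b$, and deploy the uniform mixture of each group.

Let $\nu_h$ be the law of an episode from a uniformly chosen deployment of round $h$. The stored episodes supply $N$ independent samples of $\nu_h$. We open $\lceil\ell/\beta\rceil$ of them and let $\mathcal L_{h+1}$ be the list of their states at step $h+1$. The other samples answer *queries*. A query estimates the $\nu_h$-mean of a $[-1,1]$-valued function from $n_0$ unopened samples, and is *accurate* if its error is at most $\eta$.

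An episode is *alive at step $t$* if its pairs at steps $1,\dots,t-1$ are known. Put
$$q_t^\pi(s)=\Pr_\pi[\text{alive at }t,\ s_t=s],\qquad v_t(\pi)=\mathbb E_\pi[\phi_t\,\mathbb I\{\text{alive at }t+1\}].$$
Assumption 2 gives
$$q_{t+1}^\pi=\mu_tv_t(\pi).\tag{1}$$
During round $h$ we write $X=\phi_h\mathbb I\{\text{alive at }h\}$ and $M(\pi)=\mathbb E_\pi G_\Sigma(X)$, where $\Sigma$ is the current matrix. All estimates below come from Lemma 7, and estimates of symmetric matrices are taken symmetric.

**`Markov-Design` (Algorithm 2).** Let $\mathrm{unif}$ be the policy that is uniform over the kept actions.

> **Algorithm 2** `Markov-Design`$(h)$. Start from $\Sigma=\lambda I$ and repeat:
> 1. For $t=h,\dots,1$, define $Q_t$ as follows. Set $Q_h=\psi_\Sigma(\phi_h)$. For $t<h$, set $Q_t=0$ on unknown pairs, and on known pairs let $Q_t$ be the estimate of $P_tV_{t+1}$ clipped to $[0,\ell]$. Then set
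> $$V_t(s)=\tau\log\mathbb E_{a\sim\mathrm{unif}}\,e^{Q_t(s,a)/\tau},\qquad \rho_t(a\mid s)=\mathrm{unif}_t(a\mid s)\,e^{(Q_t(s,a)-V_t(s))/\tau}.$$
> 2. Compute an estimate $\hat Z$ of $Z=\lambda\Sigma^{-1}+mM(\rho)-I$.
> 3. If $\|\hat Z\|_F\le1/8$, return $(\rho,\Sigma)$.
> 4. Otherwise put $U=\gamma\hat Z/\|\hat Z\|_F$ and replace $\Sigma^{-1}$ by $\Sigma^{-1/2}(I-U)\Sigma^{-1/2}$.

**`Rounding` (Algorithm 3).** A *node* is a pair $z=(t,s)$ with $t\le h$. The procedure labels a few nodes *heavy* and fixes an action $\sigma(z)$ at every other, *light*, node. Let $\Pi_\sigma$ be the Markov policies that follow $\sigma$ at light nodes and play a fixed rule after step $h$.

For $\pi\in\Pi_\sigma$ and heavy $z$, let $q^\pi(z,a)$ be the probability of reaching $z$ alive and playing $a$. Then, for every heavy $z'$,
$$\sum_aq^\pi(z',a)=p_0(z')+\sum_{z,a}p(z'\mid z,a)\,q^\pi(z,a),\qquad v_{h-1}(\pi)=c_0+\sum_{z,a}c(z,a)\,q^\pi(z,a).\tag{2}$$
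The coefficients do not depend on $\pi$:

- $p(z'\mid z,a)$ is the probability, after playing $a$ at $z$, that the next heavy node reached alive is $z'$.
- $c(z,a)$ is the expectation, after playing $a$ at $z$, of $\phi_{h-1}\mathbb I\{\text{alive at }h\}$ times the indicator that no further heavy node is met up to step $h-1$. It is $0$ for $z$ at step $h$.
- $p_0$ and $c_0$ are the same quantities from the start of the episode. For $h=1$ we set $v_0,c_0,c$ to zero.

> **Algorithm 3** `Rounding`$(h,\rho,\Sigma,k)$
> 1. *Thin.* By Carathéodory's theorem, replace each $\rho_t(\cdot\mid s)$ with a distribution on at most $d^2+1$ actions. Preserve the mean of $\phi_t\mathbb I\{\text{known}\}$ if $t<h$, and of $G_\Sigma(\phi_h)$ if $t=h$.
> 2. *Classify.* Call $(t,s)$ heavy if $s\in\mathcal L_t$ and the estimate of $q^\rho_t(s)$ is at least $3\alpha/4$.
> 3. *Freeze.* Draw $\sigma(z)\sim\rho(\cdot\mid z)$ independently at light nodes. Let $\rho'\in\Pi_\sigma$ follow $\rho$ at heavy nodes. Accept if the estimates of $M(\rho')$ and $M(\rho)$ are within $1/(16m)$ in Frobenius norm. Make at most $\ell$ attempts.
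> 4. *Estimate.* Let $\hat c_0,\hat c$ estimate $c_0,c$. Obtain $\hat p_0,\hat p$ by estimating $p_0,p$, subtracting $H\xi$, and taking positive parts. Define $\hat q^\pi$ and $\hat v(\pi)$ by (2) with these coefficients.
> 5. *Select.* For heavy pairs at step $h$, write $\hat q^{\rho'}(z,a)G_\Sigma(\phi(z,a))=g_{z,a}g_{z,a}^\top$. Let $\mathcal I$ index a maximum-volume basis of their span, chosen among the vectors $g_{z,a}$.
> 6. *Split.* Return $n\le\lceil(2d+1)/(k+1)\rceil$ policies $\pi_i\in\Pi_\sigma$, each with at most $k$ randomizations, such that some probability vector $u$ satisfies
> $$\sum_iu_i\hat v(\pi_i)=\hat v(\rho'),\qquad \sum_iu_i\hat q^{\pi_i}(z,a)=\hat q^{\rho'}(z,a)\quad\text{for }(z,a)\in\mathcal I.\tag{3}$$

Appendix C.3 constructs the policies in step 6. Appendix C.4 describes the planning phase.

## 6 Analysis

**Theorem 5** (Upper bound). *There is $N=\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$ such that, for all integers $k\ge0$ and $b\ge1$, Algorithm 1 yields a $(K,N)$-learner with*
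$$K\le1+(H-1)\left\lceil\frac{2d+1}{b(k+1)}\right\rceil .$$
*Each deployment is a mixture of at most $b$ Markov policies with at most $k$ randomizations each. There is also an $(H,N)$-learner whose policies are memoryless and use $H\lceil\log_2(d^2+1)\rceil$ tosses.*

**Theorem 6** (Lower bounds). *Let $d\ge4$ and $H\ge16$. For an absolute constant $c_1>0$, every $(K,N)$-learner for the class of linear MDPs satisfies the following.*

1. *$K\ge c_1H/\log(NH)$, whatever policies it deploys.*
2. *If $d\ge13$ and each deployed policy uses $k$ tosses, with or without memory, then $K\ge c_1dH/2^k$.*
3. *If each deployment mixes at most $b$ memoryless policies that use $k$ tosses each, then*
$$K\ge \frac{c_1H\min\{d,H\}}{b(k+1)\log(NH)}.$$

Item 1 is essentially due to Huang et al. (2022) and comes out of the proof of item 3. Theorem 6 is proved in Appendix D. To obtain Theorem 1, take $b=1$ for memoryless policies. For policies with memory, take mixtures of $2^k$ policies with no randomizations.

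We prove Theorem 5 by induction over the layers. Call layer $t$ *covered* if
$$A_t:=\lambda\Sigma_t^{-1}+m\,\mathbb E_{\nu_t}G_{\Sigma_t}(\phi_t)\succeq I/R.\tag{4}$$
Lemmas 7–9 assume that layers $1,\dots,h-1$ are covered and that all queries are accurate.

A *stopping problem* consists of a Markov policy, a set of triples $(t,s,a)$, and a payoff in $[-1,1]$ on that set. The set must contain all triples at step $h$ and all unknown triples at earlier steps. The value $V_t(s)$ is the expected payoff at the first visit to the set, starting from $(t,s)$.

**Lemma 7** (Offline estimation).

1. *For $t<h$ and $f:\mathcal S\to[-1,1]$, $d^2+d$ queries estimate $P_tf$ within $\xi$ on all known pairs.*
2. *For a stopping problem, $O(d^2H)$ queries estimate within $H\xi$ both $\mathbb EV_1(s_1)$ and $P_tV_{t+1}$ on all known pairs at all steps $t<h$.*
3. *If $t\le h$ and $q_t^\pi(s)\ge\alpha$ for some $\pi$, then $\Pr_{\nu_{t-1}}[s_t=s]\ge\beta$.*

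**Lemma 8** (Design). *Algorithm 2 stops within $32m\ell/\gamma+1$ iterations. Its output satisfies $\lambda\Sigma^{-1}+mM(\rho)\succeq\frac34I$, and every Markov policy $\pi$ satisfies $\Pr_\pi[X^\top\Sigma^{-1}X>1]\le\epsilon/(4H^2)$.*

Call $\mathcal L_t$ *complete* if it contains every $s$ with $\Pr_{\nu_{t-1}}[s_t=s]\ge\beta$.

**Lemma 9** (Rounding). *Suppose that $\mathcal L_1,\dots,\mathcal L_h$ are complete. With probability at least $1/2$, a draw in step 3 of Algorithm 3 satisfies $\|M(\rho')-M(\rho)\|_F\le1/(32m)$, and any such draw is accepted. Once a draw is accepted, step 6 can be carried out and layer $h$ becomes covered.*

**Lemma 10** (Planning). *There is a fixed set $\Theta$ of at most $e^{dH\ell}$ reward functions with the following property. Suppose that layers $1,\dots,H-1$ are covered and satisfy the probability bound of Lemma 8. Given a valid reward, the learner can round it to an element of $\Theta$ and plan for that element using $O(d^2H)$ queries. If these are accurate, the resulting policy is $\epsilon$-optimal.*

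*Proof of Theorem 5.* Each round $h\ge1$ makes $\lceil n/b\rceil\le\lceil(2d+1)/(b(k+1))\rceil$ deployments of the stated form.

Say that a *failure* occurs if a query is inaccurate, a list is incomplete, or $\ell$ draws in one round all violate the bound of Lemma 9. Without a failure, Lemmas 8 and 9 show inductively that every layer is covered, and Lemma 10 applies.

Before the first failure, a round estimates at most $32m\ell/\gamma+1$ designs, $H\lceil\ell/\beta\rceil$ state probabilities, $\ell+1$ further matrices, and $2H/\alpha+d$ stopping problems for (2). Each takes $O(d^4H)$ queries. The total number of queries, including one planning run, is therefore at most a fixed polynomial $Q$ in $d,H,1/\epsilon,\ell$. Take $N=Qn_0+\lceil\ell/\beta\rceil$, and abort if the samples or the attempts run out.

Given everything the learner has seen, the unopened samples of each round are independent with the correct law. By Hoeffding's inequality, a query is inaccurate with conditional probability at most $2e^{-2dH\ell}$. All planning runs use the same reserved samples, and we take a union bound over $\Theta$. At most $1/\beta$ states must appear in a given list, and each is missed with probability at most $e^{-\ell}$. The probability of a failure is thus at most
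$$4Qe^{-dH\ell}+He^{-\ell}/\beta+H2^{-\ell}\le\delta.$$

For the last claim, deploy in round $h$ the thinned policy from step 1 of Algorithm 3, continued deterministically after step $h$. By (1), thinning changes neither the $q_t^\rho$ nor $M(\rho)$. Lemma 8 then gives (4) directly, and each step needs at most $\lceil\log_2(d^2+1)\rceil$ tosses. ∎

## 7 Conclusion

Exploring a linear MDP in $H$ deployments does not require mixture policies. Markov policies with $2d$ randomizations are enough. With fewer tosses, each remembered toss halves the number of deployments, whereas for $d\le H$, $k$ forgotten tosses divide it only by about $k+1$. The memoryless trade-off for $d\gg H$ remains open, as does the best batch size under a budget of tosses.

## A Parameter Settings

Let $\ell=\lceil C_0\log(2dH/(\epsilon\delta))\rceil$ for a large absolute constant $C_0$. Define, in this order,
$$m=\frac{12dH^2\ell}{\epsilon},\quad \tau=\frac1{mdH\ell},\quad \gamma=\frac{\tau}{32m},\quad \alpha=\frac1{2048Hm^2},\quad R=\frac{48d^4}{\alpha},\quad \beta=\frac{\alpha^2}{2Rm},$$
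$$\xi=\frac{\alpha}{128mdH^4\ell^2},\quad \lambda=\frac{\xi^2}{4Rd},\quad \eta=\frac{\xi}{8R^2m^2d},\quad n_0=\left\lceil\frac{4dH\ell}{\eta^2}\right\rceil .$$
Substitution gives
$$mdH\xi\le\frac1{64},\quad 2mH\ell\xi\le\frac\gamma{32},\quad H\xi\le\frac\alpha4,\quad \frac{16dH^4\xi}{\alpha}\le\frac1{8m},\quad 2H^2\xi\le\frac\epsilon4.\tag{5}$$
Each parameter and its reciprocal is bounded by a polynomial in $d,H,1/\epsilon,\ell$ that does not involve $C_0$. We can therefore choose $C_0$ so that $\ell\ge3$, so that $\log(1+4m\ell/\lambda)\le\ell-1$, and so that the stated net sizes and failure probability hold.

## B Technical Lemma

Let $B$ be a real matrix and $C=\{x\ge0:Bx=0\}$. For $x\in C$ define
$$E(x)=\{y:By=0,\ \operatorname{supp}y\subseteq\operatorname{supp}x\},\qquad \operatorname{ord}(x)=\dim E(x).$$

**Lemma 11.** *For every integer $j\ge1$, each nonzero $w\in C$ is a sum of at most $\lceil\operatorname{ord}(w)/j\rceil$ elements of $C$ of order at most $j$.*

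*Proof.* By induction, it suffices to show that if $\operatorname{ord}(w)>j$, then some $x\in C$ has $w-x\in C$, $\operatorname{ord}(x)\le j$ and $\operatorname{ord}(w-x)\le\operatorname{ord}(w)-j$.

Consider the polytope $\{x:Bx=0,\ 0\le x\le w\}$. The smallest face containing a point $y$ has direction space $E(y)\cap E(w-y)$. Both spaces lie in $E(w)$. Hence the midpoint $y$ of any edge satisfies
$$\operatorname{ord}(y)+\operatorname{ord}(w-y)\le\operatorname{ord}(w)+1.$$
The points $0$ and $w$ are vertices, and the graph of a polytope is connected. So there is an edge $[x,x']$ with $\operatorname{ord}(x)\le j<\operatorname{ord}(x')$. Its midpoint $y$ has $\operatorname{supp}y\supseteq\operatorname{supp}x'$ and $\operatorname{supp}(w-y)\supseteq\operatorname{supp}(w-x)$. Therefore
$$\operatorname{ord}(w-x)\le\operatorname{ord}(w-y)\le\operatorname{ord}(w)+1-(j+1).\qquad∎$$

## C Missing Proofs for the Upper Bound

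### C.1 Proof of Lemma 7

**Item 1.** Write $\Sigma=\Sigma_t$, $A=A_t$, $y=\Sigma^{-1/2}\phi_t$ and $\vartheta=\mu_t^\top f$. Then $P_tf=y^\top\Sigma^{1/2}\vartheta$, so
$$g:=m\,\mathbb E_{\nu_t}\frac{y\,f(s_{t+1})}{1+\|y\|^2}=(A-\lambda\Sigma^{-1})\Sigma^{1/2}\vartheta .$$
Since $A\succeq I/R$ and $A\succeq\lambda\Sigma^{-1}$,
$$\|\Sigma^{1/2}\vartheta-A^{-1}g\|=\|\lambda A^{-1}\Sigma^{-1/2}\vartheta\|\le\|A^{-1/2}\|\cdot\|A^{-1/2}\sqrt\lambda\,\Sigma^{-1/2}\|\cdot\sqrt\lambda\,\|\vartheta\|\le\sqrt{R\lambda d}=\xi/2.$$
Entrywise queries give $\hat A$ and $\hat g$ with errors at most $md\eta\le1/(2R)$ in norm. As $\|g\|\le m$,
$$\|\hat A^{-1}\hat g-A^{-1}g\|\le\|\hat A^{-1}\|\big(\|\hat g-g\|+\|\hat A-A\|\,\|A^{-1}g\|\big)\le2R\,md\eta\,(1+Rm)\le\xi/2.$$
Known pairs have $\|y\|\le1$, so $y^\top\hat A^{-1}\hat g$ is the required estimate. By scaling, the error is $\ell\xi$ for functions bounded by $\ell$, and $H\xi$ for functions bounded by $H$.

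**Item 2.** Evaluate the policy backwards from step $h$. Use the payoff on the stopping set. All other pairs are known, and there we use item 1 clipped to $[-1,1]$. The sup-norm error grows by at most $\xi$ per step. One query to $\nu_0$ averages over $s_1$ and adds an error of $\eta\le\xi$.

**Item 3.** For $t=1$ this holds because $\beta\le\alpha$. For $t\ge2$, let $\vartheta=\mu_{t-1}^\top\mathbf 1_s$. Some known pair at step $t-1$ moves to $s$ with probability $\phi^\top\vartheta\ge\alpha$. Using Cauchy–Schwarz, (4), and $\phi_{t-1}^\top\vartheta\in[0,1]$,
$$\alpha^2\le\vartheta^\top\Sigma_{t-1}\vartheta\le R\big(\lambda d+m\,\mathbb E_{\nu_{t-1}}(\phi_{t-1}^\top\vartheta)^2\big)\le\alpha^2/2+Rm\Pr_{\nu_{t-1}}[s_t=s].\qquad∎$$

### C.2 Proof of Lemma 8

Stop each trajectory at its first unknown pair before step $h$, or at step $h$ if there is none. Let $\mathrm{KL}(\pi\|\pi')$ be the divergence between the laws of stopped trajectories. Note that $X$ is a function of the stopped trajectory and that $\mathrm{KL}(\pi\|\mathrm{unif})\le Hd\ell$. With $W=\lambda\Sigma^{-1}$, define
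$$F_\Sigma(\pi)=\mathbb E_\pi\psi_\Sigma(X)-\tau\,\mathrm{KL}(\pi\|\mathrm{unif}),\qquad \Psi(\Sigma)=(\operatorname{tr}W-d-\log\det W)+m\max_\pi F_\Sigma(\pi),$$
where the maximum is over Markov policies. Both terms of $\Psi$ are nonnegative, and $\Psi(\lambda I)\le m\log(1+1/\lambda)\le m\ell$.

Suppose that the current matrix has $\Psi(\Sigma)\le m\ell$. Since $x-1-\log x\ge x/2-1$, we have $\|W\|\le4m\ell$. Hence
$$\psi_\Sigma(\phi)\le\log(1+4m\ell/\lambda)\le\ell-1\quad\text{whenever }\|\phi\|\le1.\tag{6}$$
All $Q_t$ and $V_t$ therefore lie in $[0,\ell]$, and $|Q_t-P_tV_{t+1}|\le\ell\xi$ on known pairs.

**The policy $\rho$ is nearly optimal.** By the definition of $\rho$,
$$\tau\,\mathrm{KL}(\pi\|\mathrm{unif})-\tau\,\mathrm{KL}(\pi\|\rho)=\mathbb E_\pi\sum_t\big(Q_t(s_t,a_t)-V_t(s_t)\big),$$
where the sum runs over the stopped trajectory. At its last step, $Q_t=\psi_\Sigma(X)$. The right side thus telescopes to $\mathbb E_\pi\psi_\Sigma(X)-\mathbb EV_1(s_1)$, up to an error of $H\ell\xi$. Applying this to both $\pi$ and $\rho$ gives
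$$F_\Sigma(\pi)\le F_\Sigma(\rho)-\tau\,\mathrm{KL}(\pi\|\rho)+2H\ell\xi .\tag{7}$$

**Each update decreases $\Psi$.** Let $\Sigma_+$ be the updated matrix. We have
$$\psi_{\Sigma_+}=\psi_\Sigma+\log(1-\langle U,G_\Sigma\rangle)\le\psi_\Sigma-\langle U,G_\Sigma\rangle.$$
Since $|\langle U,G_\Sigma\rangle|\le\gamma$, Pinsker's inequality gives
$$|\langle U,M(\pi)-M(\rho)\rangle|\le\gamma\sqrt{2\,\mathrm{KL}(\pi\|\rho)}\le\tau\,\mathrm{KL}(\pi\|\rho)+\frac{\gamma^2}{2\tau}.$$
Together with (7), this shows that for every $\pi$,
$$F_{\Sigma_+}(\pi)\le F_\Sigma(\rho)-\langle U,M(\rho)\rangle+\frac{\gamma^2}{2\tau}+2H\ell\xi .$$
The first term of $\Psi$ changes by $-\langle U,W\rangle-\log\det(I-U)\le-\langle U,W-I\rangle+\gamma^2$. By (5),
$$\Psi(\Sigma_+)-\Psi(\Sigma)\le-\langle U,Z\rangle+\gamma^2+\frac{m\gamma^2}{2\tau}+2mH\ell\xi\le-\langle U,Z\rangle+\frac\gamma{16}.$$
Each entry of $M(\rho)$ is the value of a stopping problem, so $\|\hat Z-Z\|_F\le mdH\xi\le1/32$. An update is made only if $\|\hat Z\|_F>1/8$, and then $\langle U,Z\rangle\ge3\gamma/32$. Thus $\Psi$ drops by at least $\gamma/32$. This preserves $\Psi\le m\ell$ and bounds the number of iterations.

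**The output.** At termination $\|Z\|\le1/4$. This gives the matrix inequality, and also $m\operatorname{tr}M(\rho)\le5d/4$. For $x\ge0$ we have $\log(1+x)\le(1+\log(1+x))\frac x{1+x}$, so (6) implies $\psi_\Sigma\le\ell\operatorname{tr}G_\Sigma$. By (7) and $m\tau Hd\ell=1$,
$$m\,\mathbb E_\pi\psi_\Sigma(X)\le m\,\mathbb E_\rho\psi_\Sigma(X)+2\le\tfrac54d\ell+2\le2d\ell .$$
If $X^\top\Sigma^{-1}X>1$ then $\psi_\Sigma(X)>\log2$. By Markov's inequality, this event has probability at most $3d\ell/m=\epsilon/(4H^2)$. ∎

### C.3 Proof of Lemma 9

**Steps 1 and 2.** By (1), thinning preserves every $q_t^\rho$ and $M(\rho)$. Each $q^\rho_t(s)$ is the value of a stopping problem, so it is estimated within $\alpha/4$. By Lemma 7(3) and completeness, light nodes have $q_t^\rho(s)<\alpha$. Heavy nodes have $q_t^\rho(s)\ge\alpha/2$, so there are at most $2/\alpha$ of them per step.

**Step 3.** We freeze the steps in reverse order. Let $\rho^{(t)}$ follow $\sigma$ at the light nodes of steps $t,\dots,h$ and follow $\rho$ elsewhere. Thus $\rho^{(h+1)}=\rho$ and $\rho^{(1)}=\rho'$. Both $\rho^{(t)}$ and $\rho^{(t+1)}$ follow $\rho$ before step $t$, so
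$$M(\rho^{(t)})-M(\rho^{(t+1)})=\sum_{s:\,(t,s)\text{ light}}q_t^\rho(s)\Big(Y_t(s,\sigma(t,s))-\mathbb E_{a\sim\rho_t(\cdot\mid s)}Y_t(s,a)\Big).$$
Here $Y_t(s,a)$ is the mean of $G_\Sigma(X)$ when an episode that is alive at $(t,s)$ plays $a$ and continues with $\rho^{(t+1)}$. It depends only on the draws at later steps, and $\|Y_t\|_F\le1$.

Given those later draws, the summands are independent and centered. The expected squared Frobenius norm of the sum is at most $\sum_{\text{light}}q_t^\rho(s)^2\le\alpha$. The sums for different $t$ are martingale differences, so
$$\mathbb E\|M(\rho')-M(\rho)\|_F^2\le H\alpha.$$
With probability at least $1/2$, the norm is at most $\sqrt{2H\alpha}=1/(32m)$. Each of the two estimates in the test errs by at most $dH\xi\le1/(64m)$. Hence such a draw is accepted, and any accepted draw has norm at most $1/(8m)$. With Lemma 8,
$$\lambda\Sigma^{-1}+mM(\rho')\succeq\tfrac58I.\tag{8}$$

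**Step 4.** For a heavy node $z'$, consider the stopping problem that follows $\sigma$, also stops at all heavy nodes, and pays $1$ at $z'$ and $0$ elsewhere. Then $p_0(z')=\mathbb EV_1$, and $p(z'\mid z,a)=P_tV_{t+1}(s,a)$ for a known pair at $z=(t,s)$ with $t<h$. For all other pairs, $p$ and $c$ vanish.

At step $h-1$, $c$ is available exactly. Each coordinate of $c_0$, and of $c$ at earlier steps, comes from a similar stopping problem. That problem pays $0$ at heavy nodes and unknown pairs, and otherwise stops at step $h-1$ and pays the coordinate of $\phi_{h-1}$.

By Lemma 7(2), $0\le p-\hat p\le2H\xi$ entrywise and $\|c-\hat c\|\le\sqrt dH\xi$. The same holds for $p_0$ and $c_0$. There are at most $2H/\alpha$ heavy nodes, so each row of $\hat p$, and $\hat p_0$, loses mass at most $\kappa=4H^2\xi/\alpha$.

The estimated chain of heavy nodes can therefore be coupled with the true chain so that they agree except for early stopping. Early stopping has probability at most $H\kappa$ and loses at most $H$ visits. Since $\|c\|\le1$, every $\pi\in\Pi_\sigma$ satisfies
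$$\hat q^\pi\le q^\pi,\qquad\|q^\pi-\hat q^\pi\|_1\le\frac{4H^4\xi}\alpha,\qquad\|v_{h-1}(\pi)-\hat v(\pi)\|\le\frac{4H^4\xi}\alpha+(H+1)\sqrt dH\xi\le\frac{6\sqrt dH^4\xi}\alpha.\tag{9}$$

**Step 5.** By Cramer's rule, each $g_{z,a}$ is a combination of the $|\mathcal I|\le d$ selected vectors with coefficients in $[-1,1]$. Hence $g_{z,a}g_{z,a}^\top\preceq d\sum_{\mathcal I}gg^\top$. At most $(2/\alpha)(d^2+1)$ of the vectors are nonzero. With $R_0=4d^3/\alpha$,
$$\sum_{z,a}g_{z,a}g_{z,a}^\top\preceq R_0\sum_{(z,a)\in\mathcal I}g_{z,a}g_{z,a}^\top.\tag{10}$$

**Step 6.** Let $C$ be the cone of pairs $(q,u)\ge0$, with $u$ a scalar, such that
$$\sum_aq(z',a)=u\,\hat p_0(z')+\sum_{z,a}\hat p(z'\mid z,a)\,q(z,a)\quad\text{for all heavy }z'.$$
Transitions lead only to later steps, so $u=0$ forces $q=0$. For $u>0$, let $\pi\in\Pi_\sigma$ play $\pi(a\mid z)\propto q(z,a)$ at heavy nodes of positive mass, and a fixed action at the other heavy nodes. Induction over the steps gives $q=u\hat q^\pi$.

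At a node of zero mass, every coefficient of its equation vanishes on the support of $(q,u)$, by nonnegativity. Only nodes of positive mass constrain $E(q,u)$. Therefore
$$\operatorname{ord}(q,u)\ge|\operatorname{supp}q|+1-\#\{\text{nodes of positive mass}\}=1+\#\{\text{randomizations of }\pi\}.\tag{11}$$

Now consider the set of $q$ with $(q,1)\in C$, $\ \hat c_0+\sum\hat c\,q=\hat v(\rho')$, and $q=\hat q^{\rho'}$ on $\mathcal I$. This is a polytope containing $\hat q^{\rho'}$. Let $q^*$ be one of its vertices. We have $\operatorname{ord}(q^*,1)\le2d+1$. Otherwise $E(q^*,1)$ would contain a nonzero direction that preserves $u$ and the at most $2d$ added equations, and $q^*$ could move both ways along it.

Lemma 11 with $j=k+1$ gives $(q^*,1)=\sum_{i\le n}(q_i,u_i)$, with $n\le\lceil(2d+1)/(k+1)\rceil$ nonzero terms of order at most $k+1$. The associated policies satisfy (3). By (11), each has at most $k$ randomizations.

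**Coverage.** Let $\bar\pi$ be the mixture of the $\pi_i$ with weights $u_i$. Split $M=M_{\rm light}+M_{\rm heavy}$ according to the node visited at step $h$.

If $h=1$, then $M_{\rm light}$ is constant on $\Pi_\sigma$. If $h\ge2$ and $e$ is a unit vector, then (1) gives $e^\top M_{\rm light}(\pi)e=f^\top\mu_{h-1}v_{h-1}(\pi)$, where $f:\mathcal S\to[0,1]$ does not depend on $\pi\in\Pi_\sigma$. By (3) and (9), in both cases
$$\|M_{\rm light}(\bar\pi)-M_{\rm light}(\rho')\|\le12dH^4\xi/\alpha.$$
The same two displays give
$$M_{\rm heavy}(\bar\pi)\succeq\sum_{\mathcal I}gg^\top,\qquad M_{\rm heavy}(\rho')\preceq\sum_{z,a}gg^\top+\frac{4H^4\xi}{\alpha}I.$$
Combining these with (10) and (5) yields $M(\rho')\preceq R_0M(\bar\pi)+I/(8m)$. By (8),
$$\lambda\Sigma^{-1}+mR_0M(\bar\pi)\succeq\tfrac12I.$$
Each $\pi_i$ has weight at least $1/(2n)\ge1/(6d)$ in $\nu_h$, so $M(\bar\pi)\preceq6d\,\mathbb E_{\nu_h}G_\Sigma(\phi_h)$. Since $R=12dR_0$, this proves (4) for layer $h$. ∎

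### C.4 Proof of Lemma 10

Round each $\theta_h$ to a fixed $\epsilon/(8H)$-net of the ball of radius $\sqrt d$, and clip the resulting reward to $[0,1]$. This defines $\Theta$, and $\log|\Theta|\le dH\ell$.

Run value iteration for the rounded reward in the MDP that terminates after the first unknown pair at a step $t<H$. On known pairs use Lemma 7(1), clipped to $[0,H-t]$. Each Bellman equation holds within $H\xi$, so the greedy policy is $2H^2\xi$-optimal in this truncated MDP.

There are four losses, each at most $\epsilon/4$:

- The reduction of the actions costs $\epsilon/4$.
- Rounding the reward costs $2H\cdot\epsilon/(8H)$.
- Truncation costs $H\cdot\epsilon/(4H)$. It can only lower values, and by Lemma 8 a Markov policy meets an unknown pair with probability at most $\epsilon/(4H)$.
- Estimation costs $2H^2\xi$, which is bounded in (5). ∎

## D Proof of Theorem 6

Both constructions have deterministic transitions, and one-hot features that do not depend on the hidden codes. Each column of $\mu_h$ is a point mass or zero, so Assumption 2 holds. In both, a reward of $1$ per step is paid for at least $H/2$ steps after a lock is passed. An $\epsilon$-optimal policy must therefore pass that lock with probability at least $1/2$. We draw the codes uniformly and show that a learner with too few deployments succeeds with probability less than $1/2$.

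### D.1 Items 1 and 3

Let $n=\lfloor H/4\rfloor$, $L=\min\{\lfloor d/2\rfloor-1,n\}$ and $w=\lceil\log_2(8NH^2)\rceil$. There are two actions. The states are a corridor, where episodes start, $L$ lanes, and an absorbing dead state.

- At step $j\le L$, action 1 in the corridor leads to lane $j$, and action 2 stays in the corridor. Lanes are absorbing during these steps. This takes $L+3\le d$ features.
- After step $L$, the corridor has the feature and transitions of the dead state. At step $L+j$ with $j\le n$, an episode stays in lane $i$ if it plays the $j$-th symbol of that lane's code, and dies otherwise. Lanes are absorbing afterwards. This takes $2L+1\le d$ features.
- Reward number $i$ pays $1$ in lane $i$ at every step after $L+n$.

Suppose that a memoryless policy enters lanes $j_1<\dots<j_e$ with positive probability. Then it plays both actions with positive probability in the corridor at steps $j_1,\dots,j_{e-1}$. An episode that enters lane $j_e$ tosses a coin at each of these steps, so $e\le k+1$. Each deployment thus reaches at most $L'$ lanes, where $L'=\min\{L,b(k+1)\}$ for item 3 and $L'=L$ for item 1. The set of these lanes is determined by the deployed policy.

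We claim that $K>(n-3)L/(wL')$, which proves both items. Suppose not. Then $K\le H^2$.

For the analysis, at each deployment reveal the next $w$ symbols of every lane it can reach, or all remaining symbols if fewer are left. Call the deployment *lucky* if some episode correctly plays a full block of $w$ newly revealed symbols. Fix the randomness of the learner and of its deployed policies. Until the first lucky deployment, all observations are determined by the revealed symbols, so the unrevealed symbols remain uniform.

The lane of an episode, and the actions it would play while it stays there, are fixed before the new block is revealed. A lucky deployment therefore occurs with probability at most $KN2^{-w}\le1/8$.

If none occurs, some lane $i$ has at most $KL'w/L\le n-3$ revealed symbols. The policy returned for reward $i$ is determined by the revealed symbols. Averaged over the unrevealed ones, it passes lock $i$ with probability at most $1/8$. By Markov's inequality, it is $\epsilon$-optimal with probability at most $1/4$. The learner succeeds with probability at most $3/8$, a contradiction.

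### D.2 Item 2

Let $n=\lfloor H/2\rfloor$ and use $A=d-1\ge12$ actions. There is one live state, with one feature per action, and an absorbing dead state with its own feature. At step $j\le n$, the $j$-th symbol of a code in $[A]^n$ keeps the episode in the live state, and every other action kills it. After step $n$, the live state is absorbing and pays $1$ per step.

Take a policy that uses $k$ tosses. Fix their outcomes to a string in $\{0,1\}^k$, padded with zeros if necessary, and feed the policy the live state at every step. This produces a word in $[A]^n$. Every episode follows one of these $2^k$ words until it dies.

If we tell the learner the length of the common prefix of each word with the code, it can simulate any number of episodes by itself. It therefore suffices to consider a learner that makes $T=2^kK$ adaptive prefix queries.

Fix all its randomness, including that of the returned policy, so that its output is a word. The answers are determined by their running maxima. Indeed, if the current maximum is $j$, then the first $j$ symbols of the code are known. A query that disagrees with them has a known answer, and the answer to any other query is the new maximum.

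There are $\binom{n+T}{n}$ nondecreasing sequences of length $T$ in $\{0,\dots,n\}$, and hence at most that many outputs. If $T\le nA/12$, the output equals the code with probability at most
$$\binom{n+T}{n}A^{-n}\le\Big(\frac eA+\frac{eT}{nA}\Big)^n\le\Big(\frac e6\Big)^n\le\frac18 .$$
By Markov's inequality, the returned policy is $\epsilon$-optimal with probability at most $1/4$. Hence $K>n(d-1)/(12\cdot2^k)$. ∎
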